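\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Sg}{\mathcal S_g}
\newcommand{\Ta}{\Theta_{\mathrm a}}
\newcommand{\Aa}{A_{\mathrm a}}
\allowdisplaybreaks

\begin{document}
\title{Data Requirements of Critic-Free Policy Iteration for Linear Zero-Sum Games: A Sharp Threshold for Noise-Free Quadratic Data}
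\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much data policy iteration (PI) needs in continuous-time linear zero-sum games, given a stabilizing anchor policy and noise-free quadratic statistics of each sampling interval. With $n$ states and $s$ control and disturbance channels, the actor rank condition of Wu, Zhu, and Su requires at least $sn$ intervals, and at least $n(n+1)/2+sn$ under generic excitation of a controllable plant. That condition is shown to be sufficient but not necessary. It is replaced by a weaker rank condition, under which an actor-only regression returns the exact update at every stabilizing policy. When the new condition fails, the data leave the update undetermined at almost every policy and the saddle point undetermined for almost every feasible state weight. For every controllable plant, initial state, sampling grid, and nonzero feasible state weight, a generic probing signal determines the saddle point if and only if there are at least $\lceil 2(n+s)/(n+1)\rceil$ intervals. This number is three whenever $n\geq 2s-3$. Both rank conditions also determine the plant, and hence the critic, unless every endpoint increment is zero.
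\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ISTURBANCE} attenuation for a linear plant leads to a zero-sum differential game whose saddle point is given by the stabilizing solution of a game algebraic Riccati equation (GARE) \cite{BB}. If the plant is unknown, the gains must be inferred from an experiment. Off-policy reinforcement learning (RL) divides the experiment into $N$ sampling intervals and stores a few quadratic statistics for each. The question addressed here is when these statistics determine the gains, and how large $N$ must be.

Jiang and Jiang \cite{JJ} used such statistics to carry out policy iteration (PI) for the linear quadratic regulator (LQR) with unknown dynamics. Its counterpart for games is the simultaneous policy update algorithm (SPUA) of Wu and Luo \cite{WL}. With $n$ states and $s$ input channels, the usual regression has $d_n=n(n+1)/2$ critic unknowns and $sn$ actor unknowns, so it needs $N\geq d_n+sn$. Sassano \cite{Sas} gave model-based equations in the gains alone. Wu, Zhu, and Su removed the critic from the regression by an endpoint projection, first for LQR \cite{WZS0} and then for games \cite{WZS}. Their informativity theorem \cite[Thm.~3 and Cor.~3]{WZS} characterizes uniqueness of the actor in that regression by a rank condition that is the same at all stabilizing iterates. A separate rank condition governs the critic.

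These regressions extract one scalar equation from each interval. The same statistics satisfy a matrix identity, recorded by Gie{\ss}ler \emph{et al.} \cite{GTH}, who note that it makes them useful beyond LQR. Their standing rank assumption still requires $d_n+sn$ intervals, and their alternative parameterization by first-order integrals requires at least $n+s$. In the informativity framework of van Waarde \emph{et al.} \cite{vW}, one asks instead whether all plants consistent with the data share a controller. For discrete-time LQR with raw samples, they show that this forces identification apart from a degenerate case. Song and Iannelli \cite{SI} compare direct and indirect PI in discrete time. Recovering a drift matrix from Lyapunov equations has also been studied in statistics, using sparsity \cite{Det} or higher cumulants \cite{RH}. We know of no exact informativity condition or sharp interval count for the statistics of \cite{JJ,WZS}.

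This article supplies both, for noise-free data and with a stabilizing anchor as in \cite{WZS}. It makes three contributions.
\begin{itemize}
\item[1)] We give a rank condition that is necessary and sufficient for the data to determine the update at all stabilizing policies, or equivalently the saddle point for all feasible state weights (Theorem~\ref{thm:info}). It is strictly weaker than the actor condition of \cite{WZS}, and a regression with $sn$ unknowns attains it.

\item[2)] For every controllable plant and nonzero feasible state weight, we prove that a generic experiment determines the saddle point exactly when the number of intervals is at least
\begin{equation}
N^\star\triangleq\left\lceil\frac{2(n+s)}{n+1}\right\rceil
\label{eq:Nstar}
\end{equation}
(Theorem~\ref{thm:count}). For $n=50$ and $s=2$, the largest dimensions tested in \cite{WZS}, the generic requirement falls from at least $1375$ intervals to $3$.

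\item[3)] We show that data meeting either actor condition determine the plant up to a change of time scale, and determine it fully once a single endpoint increment is nonzero (Corollary~\ref{cor:critic}). Outside that degenerate case, the separation of actor from critic in \cite{WZS} is a property of the regression used there and not of the data.
\end{itemize}

\emph{Notation:} $\Sn$ is the space of real symmetric $n\times n$ matrices, and $d_n=n(n+1)/2$ is its dimension. We write $\He(M)=M+M^\top$ and use $\col(\cdot)$ for vertical stacking. Transposition never involves complex conjugation. A monomial matrix is an invertible diagonal matrix times a permutation matrix. Measure refers to Lebesgue measure.

\section{System Model and Zero-Sum Game}
The plant is
\begin{equation}
\dot x=Ax+B_1u+B_2w=Ax+Bv,\qquad x(0)=x_0,
\label{eq:plant}
\end{equation}
with state $x\in\R^n$, control $u\in\R^m$, and disturbance $w\in\R^q$, where $m,q\geq1$. Here $v=\col(w,u)$, $B=[B_2\ B_1]$, and $s=m+q$. The unknown matrix $F\triangleq[A\ B]$ has $p\triangleq n(n+s)$ entries. Fix $R>0$ and $\gamma>0$, and let $R_g=\diag(-\gamma^2I_q,R)$. The payoff $\int_0^\infty(x^\top Qx+v^\top R_gv)\,dt$ is minimized by $u$ and maximized by $w$. Its GARE is
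\begin{equation}
\He(PA)+Q-PBR_g^{-1}B^\top P=0.
\label{eq:gare}
\end{equation}

For a joint policy $v=\Theta x$, with $\Theta=\col(L,-K)$, put $A_\Theta=A+B\Theta$ and $Q_\Theta=Q+\Theta^\top R_g\Theta$. Let $\Sg$ be the open set of policies for which $A_\Theta$ is Hurwitz. On $\Sg$, the critic $P_\Theta\in\Sn$ and the SPUA update $\cT_F$ are defined by
\begin{equation}
\He(P_\Theta A_\Theta)+Q_\Theta=0,\quad
\cT_F(\Theta)=-R_g^{-1}B^\top P_\Theta.
\label{eq:update}
\end{equation}

A weight $Q\geq0$ is \emph{feasible} if $(Q^{1/2},A)$ is detectable and \eqref{eq:gare} has a solution $P^*\geq0$ such that
\[
\Theta^*=\col(L^*,-K^*)\triangleq-R_g^{-1}B^\top P^*\in\Sg.
\]
The stabilizing solution is unique, and $\Theta^*$ is the saddle-point policy \cite{BB}. It satisfies $P_{\Theta^*}=P^*$ and $\cT_F(\Theta^*)=\Theta^*$. The following assumption is in force throughout.

\begin{assumption}
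\label{ass:main}
$B\neq0$, some weight is feasible, and an anchor $\Ta\in\Sg$ is known. We write $\Aa=A+B\Ta$.
\end{assumption}

We will use a standard perturbation fact.

\begin{lemma}
\label{lem:open}
If $Q$ is feasible for $F$, then every $Q'\geq0$ near $Q$ is feasible for every $F'$ near $F$, and $P^*$ and $\Theta^*$ depend smoothly on $F'$.
\end{lemma}

\begin{proof}
The derivative of \eqref{eq:gare} in $P$ at $P^*$ is the invertible map $E\mapsto\He(EA_{\Theta^*})$. Hence the stabilizing solution persists and is smooth. With $A_K=A-B_1K^*$, it satisfies
\[
\He(P^*A_K)+Q+K^{*\top}RK^*+\gamma^2L^{*\top}L^*=0.
\]
Since $P^*\geq0$, an eigenvector of $A_K$ whose eigenvalue has nonnegative real part would lie in $\ker L^*$. It would then be an eigenvector of $A_{\Theta^*}$ with the same eigenvalue. So $A_K$ is Hurwitz. This property and detectability survive small perturbations, and the perturbed equation then shows that the perturbed solution is positive semidefinite.
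\end{proof}

\section{Rigidity of the Policy Equation}
We begin with the linear space on which the critic disappears from policy evaluation. Let
\begin{align*}
\cY&\triangleq\{\col(X,S):X\in\Sn,\ S\in\R^{s\times n}\},\\
\cK(F)&\triangleq\{Y\in\cY:\He(FY)=0\}.
\end{align*}
The next lemma is an algebraic form of the evaluation identity of \cite{JJ,WZS}.

\begin{lemma}
\label{lem:identity}
Let $\Theta\in\Sg$. The map $\col(X,S)\mapsto S-\Theta X$ is an isomorphism from $\cK(F)$ onto $\R^{s\times n}$. Moreover, every $Y=\col(X,S)\in\cY$ satisfies
\begin{multline}
\tr(Q_\Theta X)+2\tr\!\big(\cT_F(\Theta)^\top R_g(S-\Theta X)\big)\\
=-\tr\!\big(P_\Theta\He(FY)\big).
\label{eq:identity}
\end{multline}
\end{lemma}

\begin{proof}
With $Z=S-\Theta X$ we have $FY=A_\Theta X+BZ$. For each $Z$, the equation $\He(A_\Theta X+BZ)=0$ has exactly one symmetric solution $X$. Also,
\[
\tr(P_\Theta\He(FY))=\tr(\He(P_\Theta A_\Theta)X)+2\tr(P_\Theta BZ),
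\]
and substituting \eqref{eq:update} gives \eqref{eq:identity}.
\end{proof}

For $c>0$, the plant $cF$ has critics $P_\Theta/c$ and the same updates, saddle points, and space $\cK$ as $F$. Although $\cK(F)$ has dimension only $sn$, this scale factor is all that it loses.

\begin{theorem}
\label{thm:rigid}
Under Assumption~\ref{ass:main}, if $G\in\R^{n\times(n+s)}$ satisfies $\He(GY)=0$ for all $Y\in\cK(F)$, then $G\in\spn\{F\}$.
\end{theorem}

\begin{proof}
There are $\Theta\in\Sg$, $y\in\C^n$, and $\mu\in\C$ with
\[
y^\top A_\Theta=\mu y^\top,\qquad \beta\triangleq B^\top y\neq0.
\]
Otherwise all eigenvalues of all stable $A_\Theta$ would be eigenvalues of $A$. The nonconstant affine function $\tr A_\Theta$ would then take finitely many values on the open set $\Sg$, which is impossible.

Let $\cK_\C$ be the complexification of $\cK(F)$. The hypothesis and the isomorphism of Lemma~\ref{lem:identity} extend to it by linearity. Put $f=F^\top y\neq0$. We claim that
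\begin{equation}
\ker f^\top\subseteq\{Yy:Y\in\cK_\C\}.
\label{eq:hyperplane}
\end{equation}
Write an element of $\ker f^\top$ as $\col(\xi,\Theta\xi+\eta)$, so that $\mu y^\top\xi+\beta^\top\eta=0$. The vector $h=-(A_\Theta+\mu I)\xi-B\eta$ then satisfies $y^\top h=\beta^\top\eta$. Choose $\hat y,\hat\beta$ with $\hat y^\top y=\hat\beta^\top\beta=1$, and set
\[
Z=\eta\hat y^\top+\hat\beta h^\top-(\beta^\top\eta)\hat\beta\hat y^\top.
\]
Then $Zy=\eta$ and $Z^\top\beta=h$. Let $Y=\col(X,\Theta X+Z)$ be the corresponding element of $\cK_\C$. Multiplying $\He(A_\Theta X+BZ)=0$ by $y$ gives $(A_\Theta+\mu I)(Xy-\xi)=0$. Since $A_\Theta$ is Hurwitz and $\operatorname{Re}\mu<0$, we get $Xy=\xi$. This proves \eqref{eq:hyperplane}.

For $Y\in\cK_\C$, the matrix $GY$ is skew-symmetric, so $y^\top GYy=0$. By \eqref{eq:hyperplane}, $y^\top G=cf^\top$ for some $c\in\C$. Let $G_0=G-cF$. Then $y^\top G_0=0$ and $G_0Y$ is skew-symmetric, whence $G_0Yy=0$. A second use of \eqref{eq:hyperplane} gives $G_0=gf^\top$ for some $g\in\C^n$. A skew-symmetric matrix of rank at most one is zero, so $gf^\top Y=0$.

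Suppose $g\neq0$. Then $FYy=-(f^\top Y)^\top=0$ for all $Y\in\cK_\C$, and \eqref{eq:hyperplane} gives $\rank F\leq1$. Since $A_\Theta$ is invertible, $n=1$. But then $y^\top G_0=0$ forces $G_0=0$, a contradiction. Hence $G=cF$, and $c$ is real because $G$ and $F\neq0$ are real.
\end{proof}

We also need to know that the critics obey no common linear constraint.

\begin{lemma}
\label{lem:span}
For every $Q\in\Sn$ and nonzero $W\in\Sn$, the set $\{\Theta\in\Sg:\tr(WP_\Theta)=0\}$ has measure zero.
\end{lemma}

\begin{proof}
The function $\tr(WP_\Theta)$ is rational in $\Theta$, so one nonzero value suffices. Choose $v_0$ with $b\triangleq Bv_0\neq0$ and $\rho\triangleq v_0^\top R_gv_0\neq0$. The matrices $U>0$ with $\He(U\Aa)<0$ form a nonempty open subset of $\Sn$, and $U\mapsto Ub$ maps $\Sn$ onto $\R^n$. We can therefore pick such a $U$ for which $\theta=Ub$ satisfies $\theta^\top W\theta\neq0$.

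Let $\Theta_k=\Ta-kv_0\theta^\top$ for $k\geq1$. Then
\[
\He(UA_{\Theta_k})=\He(U\Aa)-2k\theta\theta^\top.
\]
Thus $\Theta_k\in\Sg$, and closed-loop trajectories from unit initial states satisfy $\int_0^\infty\|x\|^2dt=O(1)$ and $\int_0^\infty(\theta^\top x)^2dt=O(1/k)$. Put $c=\rho/(2\theta^\top b)$ and $E_k=P_{\Theta_k}-kc\theta\theta^\top$. The terms in $k^2$ cancel in \eqref{eq:update}, leaving
\[
\He(E_kA_{\Theta_k})+Q_{\Ta}+k\He(\theta h^\top)=0,
\]
where $h=c\Aa^\top\theta-\Ta^\top R_gv_0$. Integration along these trajectories and the Cauchy--Schwarz inequality give $\|E_k\|=O(\sqrt k)$. Hence $\tr(WP_{\Theta_k})/k\to c\,\theta^\top W\theta\neq0$.
\end{proof}

\section{Data-Driven Critic-Free RL Algorithm}
Fix a grid $0=t_0<\dots<t_N$ and write the applied input as $v=\Ta x+e$, with probing signal $e\in L_2([0,t_N];\R^s)$. The batch consists of the statistics used in \cite{WZS}:
\begin{align*}
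Y_j&=\col(X_j,S_j)\triangleq\int_{t_{j-1}}^{t_j}\col(x,v)\,x^\top dt,\\
D_j&\triangleq x(t_j)x(t_j)^\top-x(t_{j-1})x(t_{j-1})^\top.
\end{align*}
Let $Z_j\triangleq S_j-\Ta X_j=\int_{t_{j-1}}^{t_j}ex^\top dt$. Integrating $\frac{d}{dt}xx^\top$ gives, as in \cite{GTH},
\begin{equation}
\He(FY_j)=D_j,\qquad j=1,\dots,N.
\label{eq:moment}
\end{equation}
In this notation, the actor rank condition of \cite{WZS} reads
\begin{equation}
\Big\{\sum_j\alpha_jZ_j:\alpha\in\R^N,\ \sum_j\alpha_jD_j=0\Big\}=\R^{s\times n}.
\label{eq:old}
\end{equation}
It requires $N\geq sn+\dim\spn\{D_j\}$.

Each combination $\sum_j\alpha_jY_j$ with $\sum_j\alpha_jD_j=0$ belongs to $\cK(F)$. The batch can also certify elements of $\cK(F)$ outside the span of the $Y_j$. To find them, define on $\R^{n\times(n+s)}$ the linear map
\[
\cM(G)\triangleq\big(\He(GY_1),\dots,\He(GY_N)\big),
\]
and compute from the data the spaces
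\begin{align}
\cG&\triangleq\big\{G:\cM(G)\in\spn\{(D_1,\dots,D_N)\}\big\},\label{eq:G}\\
\widehat\cK&\triangleq\{Y\in\cY:\He(GY)=0\ \text{for all }G\in\cG\}.\label{eq:Khat}
\end{align}
By \eqref{eq:moment},
\begin{equation}
\cG=\spn\{F\}+\ker\cM,\qquad \widehat\cK\subseteq\cK(F).
\label{eq:inclusion}
\end{equation}
Let $\col(\bar X_\ell,\bar S_\ell)$, $\ell=1,\dots,\dim\widehat\cK$, be a basis of $\widehat\cK$. The \emph{completed regression} for $\Theta_{i+1}$ is
\begin{equation}
2\tr\!\big(\Theta_{i+1}^\top R_g(\bar S_\ell-\Theta_i\bar X_\ell)\big)=-\tr(Q_{\Theta_i}\bar X_\ell).
\label{eq:regression}
\end{equation}

\begin{lemma}
\label{lem:regression}
For every $\Theta_i\in\Sg$, the system \eqref{eq:regression} has rank $\dim\widehat\cK$ and is solved by $\Theta_{i+1}=\cT_F(\Theta_i)$.
\end{lemma}

\begin{proof}
By \eqref{eq:inclusion} and Lemma~\ref{lem:identity}, the matrices $R_g(\bar S_\ell-\Theta_i\bar X_\ell)$ are independent, and the right-hand side of \eqref{eq:identity} vanishes on $\widehat\cK$.
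\end{proof}

\begin{algorithm}[t]
\caption{Critic-Free PI With Completed Data}
\label{alg:main}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\begin{algorithmic}[1]
\REQUIRE Batch $\{Y_j,D_j\}_{j=1}^N$ and anchor $\Ta$.
\STATE Compute $\cG$ from \eqref{eq:G}. If $\dim\cG>1$, report that the batch is not informative and stop.
\STATE Compute a basis of $\widehat\cK$ from \eqref{eq:Khat}.
\STATE Starting at $\Theta_0=\Ta$, solve \eqref{eq:regression} for $i=0,1,\dots$.
\end{algorithmic}
\end{algorithm}

\section{Data Informativity Analysis}
We now show that the test in Algorithm~\ref{alg:main} cannot be weakened. Following \cite{vW}, we define informativity without reference to an algorithm.

\begin{definition}
Let $\Sigma$ be the set of plants $F'$ that are stabilized by $\Ta$ and satisfy $\He(F'Y_j)=D_j$ for all $j$. The batch \emph{determines the update} at $\Theta\in\Sg$ if $\cT_{F'}(\Theta)=\cT_F(\Theta)$ for every $F'\in\Sigma$ stabilized by $\Theta$. It \emph{determines the saddle point} for a feasible $Q$ if every $F'\in\Sigma$ for which $Q$ is feasible has saddle-point policy $\Theta^*$.
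\end{definition}

\begin{theorem}
\label{thm:info}
Under Assumption~\ref{ass:main}, the following are equivalent for every batch. In (c) and (d), $Q\geq0$ is arbitrary but fixed.
\begin{itemize}
\item[(a)] $\dim\cG=1$.
\item[(b)] The regression \eqref{eq:regression} has rank $sn$ at one, and hence every, stabilizing policy.
\item[(c)] The batch determines the update at every $\Theta\in\Sg$.
\item[(d)] It determines the update on a subset of $\Sg$ of positive measure.
\item[(e)] It determines the saddle point for every feasible weight.
\item[(f)] It determines the saddle point for a set of feasible weights of positive measure in $\Sn$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:inclusion}, (a) means $\cG=\spn\{F\}$. By Lemmas~\ref{lem:identity} and \ref{lem:regression}, (b) means $\widehat\cK=\cK(F)$. The first equality gives the second by \eqref{eq:Khat}, and the second gives the first by Theorem~\ref{thm:rigid}.

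Under (a), every $F'\in\Sigma$ equals $cF$, with $c>0$ because $c\Aa$ is Hurwitz. This proves (c) and (e). These imply (d) and (f), since $\Sg$ is open and the feasible weights have nonempty interior by Lemma~\ref{lem:open}.

Suppose that (a) fails, and take $G\in\ker\cM\setminus\spn\{F\}$. Theorem~\ref{thm:rigid} provides $Y\in\cK(F)$ with
\[
W\triangleq\He(GY)\neq0.
\]
Note that $W$ depends on neither the policy nor the weight. For small $\varepsilon$, the plant $F_\varepsilon=F+\varepsilon G$ belongs to $\Sigma$.

Assume that $\cT_{F_\varepsilon}(\Theta)=\cT_F(\Theta)$ for a given $\Theta\in\Sg$ and all small $\varepsilon$. The left-hand side of \eqref{eq:identity} is then the same for $F_\varepsilon$ and $F$. The right-hand sides are $-\varepsilon\tr(P_{\Theta,\varepsilon}W)$ and $0$, where $P_{\Theta,\varepsilon}$ is the critic of $F_\varepsilon$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
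\begin{equation}
\tr(WP_\Theta)=0.
\label{eq:obstruction}
\end{equation}
By Lemma~\ref{lem:span}, (d) fails.

Finally, let the batch determine the saddle point for a feasible $Q$. By Lemma~\ref{lem:open}, $Q$ is feasible for $F_\varepsilon$ when $\varepsilon$ is small, so $\cT_{F_\varepsilon}(\Theta^*)=\Theta^*=\cT_F(\Theta^*)$. Then \eqref{eq:obstruction} gives $\tr(WP^*)=0$. By \eqref{eq:gare}, $Q$ lies in the image of this fixed hyperplane under the polynomial map $P\mapsto PBR_g^{-1}B^\top P-\He(PA)$. That image has measure zero in $\Sn$, so (f) fails.
\end{proof}

We call a batch \emph{informative} when these conditions hold.

\begin{corollary}
\label{cor:critic}
Every batch that satisfies \eqref{eq:old} is informative. For an informative batch, $\Sigma=\{F\}$ if some $D_j\neq0$, and $\Sigma=\{cF:c>0\}$ otherwise. In the first case all critics are determined. In the second they are determined up to one common positive factor.
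\end{corollary}

\begin{proof}
If $\sum_j\alpha_jD_j=0$, then \eqref{eq:G} gives $\sum_j\alpha_jY_j\in\widehat\cK$. So \eqref{eq:old} implies $\dim\widehat\cK\geq sn$, which gives (b). For an informative batch, $\Sigma$ consists of the plants $cF$ with $c>0$ and $cD_j=D_j$ for all $j$.
\end{proof}

\begin{remark}
The first step of Algorithm~\ref{alg:main} identifies the plant up to scale. Corollary~\ref{cor:critic} shows that \eqref{eq:old} already demands this much information. The iterates are those of the SPUA as long as they remain stabilizing, and we make no new claim about their convergence. Recovery of $\Theta^*$ does not depend on that convergence: one may take a generator of $\cG$, choose its sign so that $\Ta$ stabilizes it, and solve its GARE.
\end{remark}

\section{Minimum Number of Sampling Intervals}
The map $\cM$ has $p$ unknowns and $Nd_n$ components, and $Nd_n\geq p$ is equivalent to $N\geq N^\star$. Counting alone does not settle the rank. The $Y_j$ come from one trajectory of a fixed plant, and \eqref{eq:moment} confines them to a set of dimension at most $N(sn+n)$ inside a space of dimension $N(sn+d_n)$. We first compute the rank for artificial data with diagonal $X_j$, and then transfer the result to trajectories.

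\subsection{Maximal Rank for Diagonal Data}
The map $\cM$ is defined for any tuple in $\cY^N$. Call the tuple \emph{diagonal} if every $X_j$ is diagonal. Write $G=[H\ g]$ with $H\in\R^{n\times n}$ and $g\in\R^{n\times s}$. For invertible $T,V$ and arbitrary $C$, consider the substitution
\begin{equation}
Y_j\mapsto\Pi Y_jT^\top,\quad G\mapsto TG\Pi^{-1},\quad
\Pi=\begin{bmatrix}T&0\\C&V\end{bmatrix}.
\label{eq:group}
\end{equation}
It preserves $\cY$ and replaces $\He(GY_j)$ by $T\He(GY_j)T^\top$. In particular, it preserves $\rank\cM$.

The next lemma is a structured maximal-rank statement for matrices of linear forms. Questions of this kind for unstructured matrices occur in algebraic geometry \cite{EH}. Our proof uses no result from that literature.

\begin{lemma}
\label{lem:diag}
For all integers $n,s\geq1$ and $N\geq2$, there is a diagonal tuple for which $\rank\cM=\min\{p,Nd_n\}$ and $H\mapsto\cM([H\ 0])$ is injective.
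\end{lemma}

\begin{proof}
Let $c_{ji}$ be the $i$th diagonal entry of $X_j$, let $\sigma_{ji}$ be the $i$th column of $S_j$, and let $g_i^\top$ be the $i$th row of $g$. The components of $\cM$ are
\[
E_j^{ik}=c_{jk}H_{ik}+c_{ji}H_{ki}+\sigma_{jk}^\top g_i+\sigma_{ji}^\top g_k,
\]
with $E_j^{ik}=E_j^{ki}$.

\emph{Two intervals.} Take $c_{1i}=1$, $c_{2i}=i$, $\sigma_{1i}=0$, and $\sigma_{2i}=\sigma\neq0$. For $i<k$, the forms $E_1^{ik},E_2^{ik}$ have a nonsingular coefficient matrix in $H_{ik},H_{ki}$, and these unknowns occur nowhere else. For $i=k$, the forms are $2H_{ii}$ and $2(iH_{ii}+\sigma^\top g_i)$. All $2d_n$ forms are therefore independent, and $2d_n\leq p$. They also determine $H$ when $g=0$.

\emph{Three intervals.} Let $\varepsilon\neq0$ and $a_i,b_i\in\R^s$. Take $c_{3i}=\varepsilon i$, $\sigma_{3i}=b_i$, and
\[
(c_{1i},c_{2i},\sigma_{1i},\sigma_{2i})=
\begin{cases}(1,0,0,a_i),&i\text{ odd},\\(0,1,a_i,0),&i\text{ even}.\end{cases}
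\]
We eliminate $H$ one pair of indices at a time. If $i\neq k$ have the same parity, one of $E_1^{ik},E_2^{ik}$ equals $H_{ik}+H_{ki}$. Together with $E_3^{ik}$ it eliminates $H_{ik}$ and $H_{ki}$, and the remaining form is
\begin{equation}
a_k^\top g_i+a_i^\top g_k.
\label{eq:same}
\end{equation}
If $i$ and $k$ have opposite parity, the first two forms are $H_{ki}+a_k^\top g_i$ and $H_{ik}+a_i^\top g_k$, in some order. The third reduces to
\begin{equation}
b_k^\top g_i+b_i^\top g_k-\varepsilon(i\,a_k^\top g_i+k\,a_i^\top g_k).
\label{eq:opposite}
\end{equation}
If $i=k$, one form is $2H_{ii}$, and the others reduce to twice
\begin{equation}
a_i^\top g_i,\qquad b_i^\top g_i.
\label{eq:diagforms}
\end{equation}
Thus $\cM$ is injective in $H$, and its rank is $n^2$ plus the rank of the reduced system \eqref{eq:same}--\eqref{eq:diagforms}.

First set $\varepsilon=0$ in the reduced system. Take $a_i=\tau^i\phi(i)$ and $b_i=\tau^{-i}\phi(-i)$, where $\phi(z)=(1,z,\dots,z^{s-1})^\top$. Divide \eqref{eq:same} by $\tau^{\min\{i,k\}}$, multiply \eqref{eq:opposite} by $\tau^{\max\{i,k\}}$, and remove the powers of $\tau$ from \eqref{eq:diagforms}. As $\tau\to0$, the system decouples into the forms $\phi(z)^\top g_i$, where $z$ ranges over
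\[
\{k:k\leq i,\ k\equiv i\}\cup\{-k:k>i,\ k\not\equiv i\}\cup\{-i\}.
\]
Here $1\leq k\leq n$ and congruences are modulo $2$. These nodes are distinct, and their number is
\[
r_i=\lceil i/2\rceil+\lceil(n-i)/2\rceil+1.
\]
Each $r_i$ is $\lfloor(n+3)/2\rfloor$ or $\lceil(n+3)/2\rceil$, so either $s\leq r_i$ for all $i$ or $s\geq r_i$ for all $i$. Their sum is the number of reduced forms, $n(n+3)/2$. By the Vandermonde determinant, the limit system has rank
\[
\sum_i\min\{s,r_i\}=\min\{ns,\,n(n+3)/2\},
\]
the largest possible value. This rank persists for some small $\tau>0$, and then for some small $\varepsilon\neq0$. Adding $n^2$ gives $\min\{p,3d_n\}$.

\emph{Four or more intervals.} For $N=2$ and $s=1$, the first construction gives two $(n+1)\times n$ matrices for which $\cM$ is bijective. For $0\leq s'\leq n+1$, let $S_1',S_2'$ consist of their first $s'$ rows. The map
\[
g'\mapsto\big(\He(g'S_1'),\He(g'S_2')\big),\qquad g'\in\R^{n\times s'},
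\]
is then injective. Given a diagonal tuple, add $s'$ channels and two intervals as follows. The old intervals are zero in the new channels. The new intervals equal $S_1',S_2'$ in the new channels and are zero elsewhere. The enlarged $\cM$ is a direct sum, so its rank grows by $ns'$ and it stays injective in $H$.

If $s\geq n+2$, apply this step with $s'=n+1$ to the tuple that induction provides for $N-2$ intervals and $s-n-1$ channels. The rank, $p$, and $Nd_n$ all grow by $2d_n$. If $s\leq n+1$, apply it with $s'=s-1$ to the tuple for two intervals and one channel, and let any further intervals be zero. The rank is then $p$.
\end{proof}

Below the threshold, no fixed linear functional vanishes on all the resulting kernels.

\begin{lemma}
\label{lem:functional}
Let $N\geq2$ and $Nd_n<p$. For every nonzero linear functional $\lambda$ on $\R^{n\times(n+s)}$, there is a diagonal tuple for which $G\mapsto(\cM(G),\lambda(G))$ is surjective.
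\end{lemma}

\begin{proof}
Let $\mathcal V$ be the span of the spaces $\ker\cM$ over all diagonal tuples with $\cM$ surjective. It suffices to show that $\mathcal V$ is the whole space, since $\lambda$ is then nonzero on one of these kernels.

By Lemma~\ref{lem:diag}, $\mathcal V$ contains some $[H\ g]$ with $g\neq0$. It is invariant under \eqref{eq:group} whenever $T$ is monomial. The choice $T=I$, $C=0$, $V=-I$ gives $[H\ {-g}]\in\mathcal V$, so $[0\ g]\in\mathcal V$. Hence $[0\ TgV^{-1}]\in\mathcal V$ for all monomial $T$ and invertible $V$. Each of these two classes spans its full matrix space, so $[0\ g']\in\mathcal V$ for every $g'$. Finally, $T=I$ and $V=I$ give $[-g'C\ \ g']\in\mathcal V$, and the products $g'C$ span $\R^{n\times n}$.
\end{proof}

\subsection{Transfer to Trajectories}
Widely separated closed-loop poles make solutions of the moment equation nearly diagonal. The feedback in the next proof is only a change of coordinates and is never applied to the plant.

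\begin{lemma}
\label{lem:transfer}
Let $(A,B)$ be controllable and $N\geq2$. There are $\xi_1,\dots,\xi_N\in\R^n$ and a tuple in $\cY^N$ with
\begin{equation}
\He(FY_j)=\xi_j\xi_j^\top-\xi_{j-1}\xi_{j-1}^\top,\qquad \xi_0=0,
\label{eq:admissible}
\end{equation}
for which $\rank\cM=\min\{p,Nd_n\}$. If $Nd_n<p$ and a functional $\lambda\neq0$ is given, the tuple can be chosen so that $(\cM,\lambda)$ is surjective.
\end{lemma}

\begin{proof}
It suffices to achieve $\He(FY_j)=\xi_j\xi_j^\top$. Passing to the differences $Y_j-Y_{j-1}$, with $Y_0=0$, then gives \eqref{eq:admissible} and leaves $\ker\cM$ unchanged.

For each integer $\kappa\geq2$, pole placement, diagonalization, and input scaling give $T,\Pi$ as in \eqref{eq:group} such that
\[
F_\kappa\triangleq TF\Pi^{-1}=[\diag(\kappa,\kappa^2,\dots,\kappa^n)\ \ B_\kappa]
\]
with $\|B_\kappa\|\leq1$. It is enough to find the tuple for one $F_\kappa$. If $\lambda$ is given, it is replaced by $G\mapsto\lambda(T^{-1}G\Pi)$. Scale this functional to unit norm, call it $\lambda_\kappa$, and pass to a subsequence along which $\lambda_\kappa\to\lambda_\infty\neq0$.

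Take a diagonal tuple from Lemma~\ref{lem:diag}, or from Lemma~\ref{lem:functional} applied to $\lambda_\infty$. Its rank property is the nonvanishing of a polynomial in the $c_{ji}$ and $S_j$, so we may assume that all $c_{ji}>0$. Keep the $S_j$, let $\xi_j$ have entries $\sqrt{2\kappa^ic_{ji}}$, and set
\[
(X_j^\kappa)_{ik}=\frac{2\sqrt{\kappa^{i+k}c_{ji}c_{jk}}-\He(B_\kappa S_j)_{ik}}{\kappa^i+\kappa^k}.
\]
Then $\He(F_\kappa\col(X_j^\kappa,S_j))=\xi_j\xi_j^\top$, and $X_j^\kappa\to\diag(c_{j1},\dots,c_{jn})$ as $\kappa\to\infty$. Maximal rank is an open condition on the tuple and the functional, so it holds for large $\kappa$ in the subsequence.
\end{proof}

A property holds for \emph{generic} $e$ if it holds outside the zero set of a nonzero continuous polynomial on $L_2([0,t_N];\R^s)$. The complement of such a zero set is open and dense. Finitely many generic properties hold together generically.

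\begin{lemma}
\label{lem:realize}
Let $(A,B)$ be controllable, and fix $x_0$ and the grid.
\begin{itemize}
\item[1)] If a homogeneous polynomial $\pi$ on $\cY^N$ is nonzero at a tuple satisfying \eqref{eq:admissible}, then it is nonzero at the batch for generic $e$.
\item[2)] For generic $e$, every $F'\in\Sigma$ sufficiently close to $F$ has a trajectory from $x_0$ with exactly the same $x(t_j)$, $Y_j$, and $D_j$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a trajectory of $\dot x=\Aa x+Be$ on $[0,h]$ a loop if $x(0)=x(h)=0$. We first show that, for each $h>0$, the moments $\int_0^hex^\top dt$ of loops span $\R^{s\times n}$. We use the classical construction of a storage function for a lossless system \cite{Wil}.

Suppose $C\in\R^{s\times n}$ satisfies $\int_0^he^\top Cx\,dt=0$ on all loops. Along a trajectory from $0$ to $\xi$ of duration at most $h/2$, the integral of $e^\top Cx$ depends only on $\xi$. Indeed, any two such trajectories extend to loops by resting at the origin first and appending a common return path. Choosing the steering input linearly in $\xi$ shows that the integral equals $\xi^\top P\xi$ for some $P\in\Sn$. Steer to $\xi$ in time $h/4$, apply a constant input $e$, and differentiate. This gives
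\[
2\xi^\top P(\Aa\xi+Be)=e^\top C\xi\quad\text{for all }\xi,e.
\]
Setting $e=0$ yields $\He(P\Aa)=0$. Hence $P=0$ and $C=0$, as required.

Next consider the continuous polynomial map
\[
\Phi(e)=\big(x(t_j),Z_j\big)_{j=1}^N\in\R^{N(n+sn)}.
\]
On the first third of interval $j$, steer $\xi_{j-1}$ to $0$, where now $\xi_0=x_0$. On the last third, steer $0$ to $\xi_j$. Choose both inputs linear in these endpoints. On the middle third, run $sn$ consecutive loops whose moments $Z_{j\ell}$ form a basis of $\R^{s\times n}$, with amplitudes $\alpha_{j\ell}$. The resulting signal is affine in $(\xi,\alpha)$, and
\[
x(t_j)=\xi_j,\qquad Z_j=Z_j^0(\xi)+\sum_\ell\alpha_{j\ell}^2Z_{j\ell},
\]
where $Z_j^0$ is the contribution of the steering segments. The Jacobian in $(\xi,\alpha)$ is block triangular, and it is nonsingular when all $\alpha_{j\ell}=1$. So the image of $\Phi$ has an interior point. Moreover, the Jacobian determinant of $\Phi$ along these fixed $N(n+sn)$ directions is a nonzero continuous polynomial in $e$. It is therefore nonzero for generic $e$.

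For 1), let $Y(\xi_0;\xi,Z)$ be the tuple defined by $S_j=\Ta X_j+Z_j$ and
\begin{equation}
\He(\Aa X_j+BZ_j)=\xi_j\xi_j^\top-\xi_{j-1}\xi_{j-1}^\top.
\label{eq:param}
\end{equation}
It is polynomial in its arguments. The batch is $Y(x_0;\Phi(e))$, and every tuple satisfying \eqref{eq:admissible} has the form $Y(0;\xi,Z)$. As $k\to\infty$,
\[
k^{-2}Y(x_0;k\xi,k^2Z)\to Y(0;\xi,Z).
\]
By homogeneity, $\pi(Y(x_0;\cdot))$ is a nonzero polynomial. It cannot vanish on the whole image of $\Phi$, which proves 1).

For 2), regard $\Phi$ as a smooth function of the plant and of the coordinates along the directions above. Where the Jacobian is nonsingular, the implicit function theorem gives, for each $F'$ near $F$, a probing signal that reproduces all $x(t_j)$ and $Z_j$. If $F'\in\Sigma$, then the old and the new $X_j$ both solve the Lyapunov equation \eqref{eq:param} of $F'$. They coincide, and so do the $S_j$.
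\end{proof}

\subsection{The Threshold}

\begin{theorem}
\label{thm:count}
Let Assumption~\ref{ass:main} hold and let $(A,B)$ be controllable. Fix any $x_0$ and any grid with $N$ intervals, and let $N^\star$ be given by \eqref{eq:Nstar}.
\begin{itemize}
\item[1)] If $N\geq N^\star$, then for generic $e$ the batch is informative and $\Sigma=\{F\}$. It determines all updates, critics, and saddle points.
\item[2)] If $N<N^\star$ and $n\geq3$, then no probing signal gives an informative batch.
\item[3)] Let $N<N^\star$ and fix a feasible $Q\neq0$. For generic $e$, there are plants in $\Sigma$ arbitrarily close to $F$ that generate exactly the same batch from $x_0$, for which $Q$ is feasible, and whose saddle-point control gain differs from $K^*$.
\end{itemize}
\end{theorem}

\begin{proof}
1) Since $Nd_n\geq p$, Lemma~\ref{lem:transfer} gives a tuple satisfying \eqref{eq:admissible} at which some $p\times p$ minor of $\cM$ is nonzero. This minor is a homogeneous polynomial on $\cY^N$. By Lemma~\ref{lem:realize}, $\cM$ is injective for generic $e$. Then $\Sigma=\{F\}$, and $\dim\cG=1$ by \eqref{eq:inclusion}.

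2) The integer $2(n+s)-N(n+1)$ is positive, so
\[
\dim\cG\geq p-Nd_n=\frac n2\big(2(n+s)-N(n+1)\big)\geq\frac32.
\]

3) Since $s\geq2$, we have $N^\star\geq3$. If $N=1$, split the interval in two; plants that generate the same refined batch also generate the same original batch. We may thus assume $2\leq N<N^\star$.

Perturb $F$ in the direction $[-E\Theta^*\ \ E]$, where $E=[0\ \ E_1]$ and $E_1\in\R^{n\times m}$. Then $\dot A+\dot B\Theta^*=0$, and differentiating \eqref{eq:gare} gives
\[
\He(\dot PA_{\Theta^*})=-\He\big(P^*(\dot A+\dot B\Theta^*)\big)=0.
\]
Hence $\dot P=0$ and $\dot K=R^{-1}E_1^\top P^*$. As $Q\neq0$, we have $P^*\neq0$. So some entry of $K^*$ has a nonzero differential $\lambda$ at $F$.

By Lemma~\ref{lem:transfer}, a minor of $(\cM,\lambda)$ of order $Nd_n+1$ is nonzero at a tuple satisfying \eqref{eq:admissible}. This minor is homogeneous of degree $Nd_n$. By part 1) of Lemma~\ref{lem:realize}, for generic $e$ there is $G\in\ker\cM$ with $\lambda(G)=1$. For small $\varepsilon\neq0$, the plant $F+\varepsilon G$ lies in $\Sigma$, keeps $Q$ feasible by Lemma~\ref{lem:open}, and has a different control gain. By part 2) of Lemma~\ref{lem:realize}, it generates the same batch.
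\end{proof}

In particular, $N^\star=3$ exactly when $n\geq2s-3$, and $N^\star\leq4$ whenever $s\leq n+2$. For comparison, the increments in \eqref{eq:admissible} can span a space of dimension $\min\{N,d_n\}$. By Lemma~\ref{lem:realize}, the $D_j$ do so for generic $e$. Condition \eqref{eq:old} then requires $N\geq d_n+sn$.

\begin{remark}
Generic signals can be drawn without knowledge of the plant. Let $\varphi_1,\varphi_2,\dots$ have dense span in $L_2$, as a Fourier basis does. The top-degree part of a nonzero continuous polynomial is nonzero on $\spn\{\varphi_1,\dots,\varphi_k\}$ for all large $k$. The polynomial is then nonzero almost everywhere on every translate of that span. Hence a generic property holds with probability one for any almost surely convergent series $\sum_k\eta_k\varphi_k$ whose coefficients are independent and have densities.
\end{remark}

\begin{remark}
The lower bounds concern methods that retain only $(Y_j,D_j)$. The full waveform contains more information. The upper bound concerns exact data, and additional intervals may still improve numerical conditioning.
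\end{remark}

\section{Illustrative Example}
The following cases can be checked by hand.

\textbf{Three intervals:} Let $n=2$ and $m=q=1$, with $B$ invertible. Move the state at constant velocity, on three unit intervals, through
\[
(0,1)\to(1,1)\to(1,2)\to(0,2).
\]
The input is $v=B^{-1}(\dot x-Ax)$. The lower-triangular entries of $D_1,D_2,D_3$ are $(1,1,0)$, $(0,1,3)$, and $(-1,-2,0)$. These vectors are independent, so the projected regression of \cite{WZS} has no rows and \eqref{eq:old} fails.

The batch is nevertheless informative. Write $G\col(x,v)=G_1x+G_2\dot x$, which is an invertible change of unknowns. If segment $j$ has midpoint $\mu_j$ and displacement $\delta_j$, then
\[
GY_j=(G_1\mu_j+G_2\delta_j)\mu_j^\top+\tfrac1{12}G_1\delta_j\delta_j^\top.
\]
Since $\mu_j$ and $\delta_j$ are independent, $\He(GY_j)=0$ means that
\[
G_1\mu_j+G_2\delta_j=c_j\delta_j,\qquad G_1\delta_j=-12c_j\mu_j
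\]
for a scalar $c_j$. Now $\delta_3=-\delta_1$, while $\mu_1$ and $\mu_3$ are independent, so $c_1=c_3=0$. Then $G_1$ annihilates $\delta_1=(1,0)^\top$ and $\mu_1+\mu_3=(1,3)^\top$. Hence $G_1=0$, $c_2=0$, and $G_2=0$. Thus $\cM$ is injective, and the condition of Theorem~\ref{thm:info} is strictly weaker than \eqref{eq:old}.

\textbf{Critic recovery:} Case~II of the power-system example in \cite{WZS} is reported to satisfy \eqref{eq:old} with exactly one nonzero endpoint increment. The regression used there does not determine the critic. By Corollary~\ref{cor:critic}, the same batch determines $A$, $B_1$, $B_2$, and every critic.

\textbf{Scaling:} Table~\ref{tab:count} lists the interval counts for one control channel and one disturbance channel.

\begin{table}[t]
\centering
\caption{Intervals required for a controllable plant with $m=q=1$ under generic probing}
\label{tab:count}
\begin{tabular}{@{}lccccc@{}}
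\toprule
State dimension $n$&3&5&10&20&50\\
\midrule
Necessary for \eqref{eq:old}&12&25&75&250&1375\\
Threshold $N^\star$&3&3&3&3&3\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Given a stabilizing anchor, noise-free quadratic statistics determine all policy updates of a linear zero-sum game exactly when they determine the plant up to time scale. A single rank test decides this, and an actor-only regression then returns the exact update at every stabilizing policy. For controllable plants under generic probing, the test is passed with $\lceil2(n+s)/(n+1)\rceil$ intervals. With fewer intervals and a nonzero feasible state weight, distinct saddle-point controllers are compatible with the same batch. Quantitative bounds for noisy data are not addressed here.

\end{document}
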